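# The Exact Price of Locality: A Log-Determinant Law for Learning Without a Backward Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

The Forward-Forward Algorithm (FFA) and other local methods train each layer without feedback from later layers, and they lose accuracy relative to backpropagation (BP). How much of this loss a better local objective could recover has been unknown. This paper determines the smallest error attainable by *any* local rule in linearized residual networks, with no restriction on its objective, memory or running time. Let $K$ be the tangent kernel. For Gaussian features with a power-law spectrum, and for ReLU neurons on high-dimensional spheres, the accuracy that BP reaches with $\operatorname{tr}\,sK(I+sK)^{-1}$ parameters asymptotically costs the best layer-wise rule $\log\det(I+sK)$ parameters. When the eigenvalues decay as $i^{-\alpha}$, cutting the network into $L$ gradient-isolated blocks multiplies the required size by an explicit constant that rises strictly from $1$ to $\alpha$. Locality therefore preserves the scaling exponent of BP, and an explicit depth-dependent objective attains the optimum. Training every layer on the task loss provably loses the exponent. Finally, for arbitrary bounded i.i.d. blocks with weight decay $\delta$, any $n$ parameters trained by BP can be replaced by $O(n^2\log(n/\delta))$ locally trained ones, and this is tight.

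## 1 Introduction

Backpropagation tells each layer what the later layers are doing, at the cost of stored activations and a synchronized backward pass. FFA [2] and local supervised learning [3, 4] remove this dependence by giving each layer its own loss. Wu, Liu and Chen [1] document a gap to BP that grows with scale. They propose two explanations: an optimization floor and a collapse of representations. Their floor is an upper bound, and their collapse theorem concerns i.i.d. weights with a negative Lyapunov exponent. Neither bounds the task loss of a trained network from below, so it remains possible that the right local objective has simply not been found.

We optimize over all local objectives at once. Like the convergence theory of [1], our analysis concerns scaled residual networks near initialization. We use the two-matrix block

$$h^{(\ell)}=h^{(\ell-1)}+\tfrac1L V^{(\ell)}\phi\big(W^{(\ell)}h^{(\ell-1)}\big),\qquad h^{(0)}=x,$$

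where the $W^{(\ell)}\in\mathbb R^{m\times d}$ are initialized i.i.d. and the $V^{(\ell)}$ start at zero. To first order in all the weights, the running prediction $u^\top(h^{(\ell)}-x)$ along a fixed vector $u$ follows the *tangent model*

$$F_\ell=F_{\ell-1}+G_\ell a_\ell,\qquad F_0=0. \tag{1}$$

Here $a_\ell=V^{(\ell)\top}u/L\in\mathbb R^m$, and the columns of $G_\ell$ are the $m$ functions $\phi(W^{(\ell)}x)$ at initialization. They lie in the Hilbert space $\mathcal H$ of square-integrable functions of $x$.

Equation (1) describes lazy training [12]. It is exact when only the $a_\ell$ are trained and the blocks do not read the coordinate to which they write. Any residual branch ending in a zero-initialized linear map has a tangent model of this form, with i.i.d. operators $G_\ell:\mathbb R^m\to\mathcal H$. All theorems below concern (1). The model has $n=mL$ parameters, and its error on a target $f\in\mathcal H$ is $\mathbb E\|f-F_L\|^2$, averaged over the initialization.

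A training rule is **local** if the final value of $a_\ell$ is a measurable function of $f$, of $G_1,\dots,G_\ell$, and of randomness independent of the initialization. The rule may know the data distribution and the architecture, and may compute without limit. It is denied only the weights of later blocks. By induction on the iterations, this covers concurrent FFA with any goodness function, any auxiliary heads, and any negative samples that are not produced by later blocks.

Let $\mathcal E_{L,m}(f)$ be the least error of a local rule. A block may contain several jointly trained layers, so varying $L$ at fixed $n$ varies only the degree of locality. End-to-end gradient descent on (1) converges to the least-squares fit, so the error of BP is $\mathcal E^{\rm BP}_n(f)=\mathcal E_{1,n}(f)$.

### 1.1 Main Results

The continuing search for better local losses raises one question.

> **Q)** *How close to backpropagation can the best possible local rule come, and what is that rule?*

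**R1) The optimal local rule and its log-determinant law.** The optimal objectives solve a Riccati recursion (Theorem 2.1). They are well approximated by the task residual measured in the metric $(I+sK)^{-1}$, with $s$ decreasing to zero along the depth. For Gaussian features, the number of parameters that is necessary and sufficient is $\log\det(I+sK)$, up to explicit corrections (Theorem 2.2).

**R2) The exact price.** For Gaussian features with eigenvalues $i^{-\alpha}$, the best rule with $L$ blocks performs like BP on a network smaller by a factor $\pi_L$, where

$$1=\pi_1<\pi_2<\cdots\to\alpha .$$

This holds uniformly over all targets (Theorem 3.1). The log-determinant law is also exact for nonlinear neurons in high dimension (Theorem 3.2).

**R3) What causes a widening gap.** If each block minimizes the task loss, the error ratio to BP grows polynomially with depth (Theorem 3.3). With our objectives it stays bounded. For arbitrary bounded blocks, the overhead of the best local rule is at most quadratic up to a logarithm, and this cannot be improved (Theorem 3.4).

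### 1.2 Related Work

**Limits of local learning.** The closest work is [1], from which we take the question and the comparison across block partitions. Baldi and Sadowski [5] argue that optimal deep weights require a feedback channel. Allen-Zhu and Li [6], Barak et al. [7] and Wang et al. [8] identify ways in which greedy training fails. Huang et al. [9] analyze sequentially trained residual blocks as boosting. To our knowledge, the optimal error over all local rules has not been computed before.

**Random features and sketching.** Gaussian features are a standard model of scaling laws [13]. The BP side of our comparison is essentially known: see Dereziński et al. [14] for Gaussian projections and Hu, Lu and Misiakiewicz [16] for spheres. We prove the versions we need. The leave-one-out step in Lemma A.2(b) follows an idea of Dereziński and Rebrova [15]. The greedy rule is an instance of sketch-and-project [17].

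**Theoretical connections.** Theorem 2.1 is the classical dynamic program for linear-quadratic control with random coefficients [18]. Our contribution is to identify local learning with this control problem and to solve it. The log-determinant and the trace above are the information gain and the effective dimension familiar from online kernel learning [20]. Their roles here resemble those of causal and noncausal estimation error in Gaussian channels [19], with depth in place of time.

## 2 Optimal Local Learning Fundamentals

Write $\|r\|_P^2=\langle r,Pr\rangle$ and $r_\ell=f-F_\ell$. Let $S_\ell$ be the range of $G_\ell$, and let $\Pi_S$ be the orthogonal projection onto $S$. For bounded $P\succeq0$, define

$$\mathcal T(P)=P^{1/2}\,\mathbb E\big[I-\Pi_{P^{1/2}S_1}\big]\,P^{1/2},\qquad\text{so that}\qquad \|r\|^2_{\mathcal T(P)}=\mathbb E\min_a\|r-G_1a\|_P^2 . \tag{2}$$

The second formula shows that $\mathcal T$ is monotone.

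**Theorem 2.1 (Optimal local rule).** *For any i.i.d. blocks, $\mathcal E_{L,m}(f)=\langle f,\mathcal T^L(I)f\rangle$. The optimum is attained when block $\ell$ minimizes $\|r_\ell\|^2_{\mathcal T^{L-\ell}(I)}$.*

The proof is in Appendix B.1. As an example, take isotropic Gaussian features in $\mathbb R^N$ with $m<N$. BP interpolates once $n\ge N$, whereas the best local error is $(1-m/N)^L\approx e^{-n/N}$ for $m\ll N$. This gap comes entirely from missing information. A block that knew the later features could project out their span and reproduce BP exactly.

We solve the recursion in two settings.

**Assumption 1 (Gaussian features).** The columns of $G_\ell$ are i.i.d. $\mathcal N(0,K)$, where $K\neq0$ has finite trace.

**Assumption 2 (Spherical neurons).** The input is uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, with $d\ge3$. The columns are nonzero square-integrable functions $\phi(\langle w,x\rangle)$, with $w$ i.i.d. uniform on the unit sphere.

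In both cases let $K=\mathbb E[gg^\top]$ for a column $g$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be its nonzero eigenvalues. For $s\ge0$ put

$$P_s=(I+sK)^{-1},\qquad R_f(s)=\langle f,P_sf\rangle,\qquad t(s)=\operatorname{tr}KP_s,$$

$$D(s)=s\,t(s)=\sum_i\frac{s\lambda_i}{1+s\lambda_i},\qquad \Lambda(s)=\int_0^st(\sigma)\,d\sigma=\sum_i\log(1+s\lambda_i).$$

The curve $R_f$ is our common scale of accuracy. It satisfies

$$R_f(s)/\theta\le R_f(\theta s)\le R_f(s)\qquad(\theta\ge1). \tag{3}$$

**The resolvent rule.** Define a schedule by

$$s_0=0,\qquad s_{j+1}=s_j+\Big(t(s_j)+\frac{2\lambda_1}{1+s_j\lambda_1}\Big)^{-1}.$$

Block $\ell$ takes $s=s_{m(L-\ell)}$ and minimizes

$$\mathcal L^{(\ell)}(a_\ell)=\|r_\ell\|_{P_s}^2=\mathbb E_x\,r_\ell(x)^2-\mathbb E_{x,x'}\,r_\ell(x)\,\mathsf k_s(x,x')\,r_\ell(x'), \tag{4}$$

where $\mathsf k_s$ is the kernel of $sKP_s$. This is a loss on pairs of examples. Its kernel depends on neither the labels nor any realized weights. The second term excuses errors in the top eigendirections, which later blocks can repair whatever their weights turn out to be. The last block uses the plain task loss.

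Our lower bounds also allow spare channels in the residual stream and a trained readout. A **$k$-channel rule** chooses subspaces $U_\ell\subseteq U_{\ell-1}+S_\ell$ of dimension at most $k$, starting from $U_0=\{0\}$, with the same information as a local rule. Its error is $\mathbb E\operatorname{dist}^2(f,U_L)$. Let $\mathcal E^{(k)}_{L,m}(f)$ be the optimum. Taking $U_\ell=\operatorname{span}F_\ell$ shows that $\mathcal E^{(k)}_{L,m}\le\mathcal E_{L,m}$ for every $k\ge1$.

**Theorem 2.2 (Log-determinant law).** *Let $s>0$ and $f\in\mathcal H$.*

*(a) Under Assumption 1 or 2, if $n\ge\Lambda(s)+3\log(1+s\lambda_1)$, then the resolvent rule has error at most $R_f(s)$.*

*(b) Under Assumption 1, if $n\le\sum_{i>m+k+3}\log(1+s\lambda_i)$, then $\mathcal E^{(k)}_{L,m}(f)\ge R_f(s)$.*

The proof is in Appendix B.2. The bounds are non-asymptotic and hold for every spectrum and target. The two thresholds differ by $m+k+6$ terms of the form $\log(1+s\lambda_i)$.

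## 3 Why Local Learning Can Scale, and at What Price

We now compare with BP. Fix $\alpha>1$, let $\nu_0=0$, and define $\nu_{j+1}>\nu_j$ and the price $\pi_L$ by

$$\nu_{j+1}\Big(1-(\nu_j/\nu_{j+1})^\alpha\Big)=1,\qquad \pi_L=L/\nu_L. \tag{5}$$

**Theorem 3.1 (Exact price of locality).** *Under Assumption 1, suppose $i^\alpha\lambda_i$ has a finite positive limit. Let $n=mL\to\infty$ in any manner, let $k=o(n)$, and let $s$ solve $D(s)=n/\pi_L$. Then, uniformly over $f\ne0$,*

$$\mathcal E_{L,m}(f)\ \sim\ \mathcal E^{(k)}_{L,m}(f)\ \sim\ R_f(s)\ \sim\ \mathcal E^{\rm BP}_{\lfloor n/\pi_L\rfloor}(f).$$

*The sequence $\pi_L$ increases strictly from $\pi_1=1$ to the limit $\alpha$.*

The proof is in Appendix B.3. The result can be read from the graph of the decreasing function $t$ on $[0,s]$. To reach error $R_f(s)$, BP pays the area $s\,t(s)$ of the inscribed rectangle. A network with $L$ blocks pays for an inscribed staircase of $L$ rectangles of equal area. Layer-wise training pays the whole area under the curve. For $\alpha=2$ the prices are:

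| Blocks $L$ | 1 | 2 | 3 | 4 | 6 | 12 | $\infty$ |
|---|---|---|---|---|---|---|---|
| Price $\pi_L$ | 1 | 1.24 | 1.37 | 1.45 | 1.57 | 1.72 | 2 |

In this model each block is optimized exactly and receives the input intact. The price is therefore present without either mechanism proposed in [1].

**Nonlinear neurons.** The same law holds without Gaussian features. Let $\mathcal H_j$ be the space of spherical harmonics of degree $j$, and let $N_j$ be its dimension.

**Theorem 3.2 (Exact price on the sphere).** *Under Assumption 2, let $\phi$ be Lipschitz and not a polynomial, with orthonormal Hermite coefficients $b_j$. Fix $J\ge2$ with $b_J\ne0$, and put $\gamma=\sum_{j>J}b_j^2/b_J^2$. Let $d\to\infty$ with $m=O(d)$ and $n/N_J\to\psi\in(0,\infty)$. For unit targets in $\mathcal H_J$, the errors of BP and of the best local rule converge to the solutions $e\in(0,1)$ of*

$$\text{BP:}\quad (1-e)+\gamma\Big(\frac1e-1\Big)=\psi,\qquad\qquad\text{local:}\quad \log\frac1e+\gamma\Big(\frac1e-1\Big)=\psi .$$

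*The resolvent rule attains the local limit.*

The proof is in Appendix B.4. The two left-hand sides are the limits of $D/N_J$ and $\Lambda/N_J$. For ReLU and $J=2$ we have $\gamma=\pi-3$. Reaching error $0.1$ then takes about $2.17N_2$ neurons with BP and $3.58N_2$ with the best local rule.

**The cost of greed.** The *greedy rule* lets every block minimize the task loss $\|r_\ell\|^2$. It is the squared-loss form of the usual practice of giving every layer the same objective. Write $f=\sum_if_ie_i$, where the $e_i$ are orthonormal eigenfunctions for the $\lambda_i$. Under Assumption 2 we take them to be spherical harmonics.

**Theorem 3.3 (Scaling exponents).** *Suppose that one of the following holds:*

- *Assumption 1, with $\lambda_i\asymp i^{-\alpha}$ and $\alpha>1$;*
- *Assumption 2, with ReLU, fixed $d$, $m\le d-2$, and $\alpha=(d+2)/(d-1)$.*

*Let $f_i^2\asymp i^{-1-\beta}$ with $0<\beta<\alpha$. Then BP and the resolvent rule both have error $\Theta(n^{-\beta})$, whereas the greedy rule has error*

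$$\Omega\big(n^{-\beta}\,L^{\beta(1-1/\alpha)}\big).$$

The proof is in Appendix B.5. Thus $L$ greedy blocks do the work of at most $O(L^{1/\alpha})$ blocks trained by BP. Replacing the objective by (4) removes this loss.

**Arbitrary blocks.** Finally we drop both assumptions. The columns of a block may be dependent, and the functions in $\mathcal H$ may be vector-valued. Fix a weight decay $\delta\in(0,1]$, and call $\mathbb E\big[\|f-F_L\|^2+\delta\sum_\ell\|a_\ell\|^2\big]$ the *cost* of a rule. BP minimizes the expression inside the expectation jointly over all blocks.

**Theorem 3.4 (Worst-case price).** *Let $0<\varepsilon<1$.*

*(a) For any i.i.d. blocks with $\|G_\ell\|_{\rm op}\le1$, there is a local rule with $O\big(\varepsilon^{-1}n^2\log\frac{2n}{\varepsilon\delta}\big)$ parameters whose cost, on every target, is at most $(1-\varepsilon)^{-1}$ times the cost of BP with $n$ parameters.*

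*(b) For all large $n$ and all $\delta\le n^{-8}$, there are such blocks with $m=1$, and a unit target, with the following property. BP with $n$ parameters has cost at most $\varepsilon$, while every local rule with at most $c\,\varepsilon n^2\log(1/\delta)$ parameters has error at least $1-\varepsilon$. Here $c>0$ is an absolute constant.*

The proof is in Appendix B.6. In the hard instance, BP subtracts two nearly equal features that occur by a birthday coincidence. A local block cannot know that its partner will appear later.

## 4 Relation to Empirical Results

We report no new experiments. Published experiments involve feature learning, so the following comparisons are qualitative.

**Number of blocks.** In Table 1 of [1], accuracy falls steadily from 78.7% to 53.0% as one network is cut into 1, 2, 3, 4, 6 and 12 blocks. Theorem 3.1 shows that, in the tangent model, each additional cut has a price even under the best objectives.

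**Widening gap.** In Table 2 of [1], the perplexity ratio of local cross-entropy to BP grows from 1.20 to 1.51 with scale. Theorem 3.3 produces a growing ratio from the greedy objective, and shows that locality alone does not force it.

**Depth-dependent objectives.** Moon et al. [10] find that a multi-token objective helps at the first block boundary and hurts at later ones. Rubbi et al. [11] report that, among their methods, accuracy kept improving with depth only when the local task changed with depth. The objective (4) has this shape: it departs most from the task loss at the first block and coincides with it at the last.

## 5 Conclusions and Limitations

In the linearized residual networks studied here, BP pays for accuracy in effective dimension and local learning pays in log-determinant. For power-law spectra the difference is an explicit constant factor, and a depth-dependent pairwise objective achieves it. Greedy objectives add a further loss that grows with depth and can be avoided.

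**Limitations.** The results concern population squared error in the tangent model. They do not address feature learning or sample complexity. The resolvent rule needs the kernel $K$, which in practice must be estimated from unlabeled data. Rules that broadcast the output error or share weights across blocks are not local in our sense and can escape the lower bounds.

# Supplementary Material

## A Useful Lemmas and Their Proofs

### A.1 An inverse moment

**Lemma A.1.** *Let $\mu_1\ge\mu_2\ge\dots\ge0$ be summable, with $\sigma=\sum_{i>m+2}\mu_i>0$. Let $A=\sum_i\mu_iz_iz_i^\top$ with $z_i$ i.i.d. $\mathcal N(0,I_m)$. Then $\mathbb E\operatorname{tr}A^{-1}\le m/\sigma$.*

*Proof.* Decreasing the weights increases $A^{-1}$. By truncating and passing to the limit, we may assume that there are finitely many weights. Put $\theta=\mu_{m+2}$ and $q=\lfloor m+2+\sigma/\theta\rfloor$. Capping the weights at $\theta$ leaves a total of $(m+2)\theta+\sigma$. Decrease them further until the total is $q\theta$.

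The resulting weight vector is a convex combination of vectors with $q$ entries equal to $\theta$ and all others zero. At each such vector, the inverse Wishart mean gives

$$\mathbb E\operatorname{tr}A^{-1}=\frac{m}{\theta(q-m-1)}\le \frac m\sigma .$$

Since $\operatorname{tr}A^{-1}$ is convex in the weights, the claim follows. ∎

### A.2 One Gaussian block

Let $M\succeq0$ have finite trace and eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Let $S$ be the span of $m$ independent $\mathcal N(0,M)$ vectors, and put

$$Q_m(M)=I-\mathbb E\Pi_S,\qquad D_M(c)=\sum_i\frac{c\mu_i}{1+c\mu_i},\qquad \tilde D_M(c)=\sum_i\frac{c\mu_i}{(1+c\mu_i)^2}.$$

**Lemma A.2.** *The operator $Q_m(M)$ is diagonal in any eigenbasis of $M$. Moreover, for $c>0$:*

*(a) If $c\sum_{i>m+3}\mu_i\ge m$, then $Q_m(M)\succeq(I+cM)^{-1}$.*

*(b) If $M$ has infinite rank, $\varepsilon>0$, and $m\ge(1+\varepsilon)D_M(c)+4+\frac{\log(1+c\operatorname{tr}M)}{\log(1+\varepsilon)}$, then $Q_m(M)\preceq(I+cM)^{-1}$.*

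*(c) If $0<\eta<1/4$ and $m<(1-4\eta)D_M(c)$, then $Q_m(M)\succeq\Big(1-3\eta-\frac{26}{\eta^2\tilde D_M(c)}\Big)(I+cM)^{-1}$.*

*Proof.* Flipping the sign of one eigencoordinate preserves the law of $S$, so $Q_m$ is diagonal. The matrix whose columns are the $m$ vectors has rows $\sqrt{\mu_i}z_i^\top$, with $z_i$ standard Gaussian. Let $A_{-i}=\sum_{j\ne i}\mu_jz_jz_j^\top$, which is almost surely invertible in cases (a) and (b). The Sherman–Morrison formula gives

$$(Q_m)_{ii}=\mathbb E\frac1{1+y_i},\qquad y_i=\mu_iz_i^\top A_{-i}^{-1}z_i .$$

**Part (a).** By Lemma A.1, $\mathbb Ey_i\le\mu_im/\sum_{j>m+3}\mu_j\le c\mu_i$. Apply Jensen's inequality.

**Part (b).** Let $\rho_j=\operatorname{tr}(MQ_j)$ be the mean squared distance of one vector from the span of $j$ others. For $j\ge3$ put $c_j=(j-2)/\rho_{j-1}$. These numbers are nondecreasing and at least $1/\operatorname{tr}M$.

Consider $j$ vectors and an index with $\mu_i>0$. By rotation invariance of $A_{-i}$, the variable $y_i$ has the law of $\mu_i\chi_j^2\,(A_{-i}^{-1})_{jj}$, with independent factors. The reciprocal of $(A_{-i}^{-1})_{jj}$ is the squared distance of the last vector from the span of the others after coordinate $i$ is deleted. Its mean is at most $\rho_{j-1}$. Hence $\mathbb E[1/y_i]\le1/(c_j\mu_i)$.

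The function $1/(1+y)$ is concave and increasing in $1/y$, so $Q_j\preceq(I+c_jM)^{-1}$. It follows that $\rho_j\le D_M(c_j)/c_j$, and therefore

$$c_{j+1}\ge c_j\,(j-1)/D_M(c_j).$$

Suppose that $c_m<c$. Then $c_{j+1}\ge(1+\varepsilon)c_j$ whenever $\lceil(1+\varepsilon)D_M(c)\rceil+3\le j<m$. The hypothesis on $m$ gives $c_m\ge(1+c\operatorname{tr}M)/\operatorname{tr}M>c$, a contradiction.

**Part (c).** We have $Q_m=I$ on $\ker M$, and projecting onto finitely many top eigenvectors can only decrease distances. By passing to the limit, it suffices to treat invertible $M$ in finite dimension.

We use Gordon's min-max inequality in the form of [21, Theorem 3]. Let $Z,\xi,h$ have independent standard Gaussian entries, let $a$ and $u$ range over compact sets, and let $\varphi$ be continuous. Then

$$\Pr\Big[\min_a\max_u\big(u^\top Za+\varphi(a,u)\big)<y\Big]\le2\Pr\Big[\min_a\max_u\big(\|a\|\xi^\top u+\|u\|h^\top a+\varphi(a,u)\big)\le y\Big].$$

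Fix $f\ne0$. We apply this inequality, with $u=M^{1/2}v$, to

$$\operatorname{dist}(f,S)=\min_a\max_{\|v\|\le1}\big(\langle M^{1/2}v,Za\rangle+\langle v,f\rangle\big).$$

Put $P=(I+cM)^{-1}$, $R=\langle f,Pf\rangle$, $D=D_M(c)$ and $\tilde D=\tilde D_M(c)=c\operatorname{tr}P^2M\le D$. Define

$$w=P(f+\zeta M^{1/2}\xi),\qquad \zeta=\Big(\frac{c\langle f,P^2Mf\rangle}{\operatorname{tr}P^2M}\Big)^{1/2},\qquad\text{so that }\ \zeta^2\le\frac{cR}{\tilde D}.$$

A Gaussian vector $X$ with covariance $\Sigma$ satisfies $\operatorname{Var}\|X\|^2\le4\|\Sigma\|\,\mathbb E\|X\|^2$. Together with $P(I+cM)=I$, this gives:

| Quantity | Mean | Bound on variance / mean² |
|---|---|---|
| $\langle w,f\rangle$ | $R$ | $1/\tilde D$ |
| $\lVert w\rVert^2$ | $R$ | $4/\tilde D$ |
| $\lVert M^{1/2}w\rVert^2$ | $\zeta^2D/c^2$ | $4/D$ |
| $\langle M^{1/2}w,\xi\rangle$ | $\zeta D/c$ | $2/D$ |

By Chebyshev's inequality, with probability at least $1-13/(\eta^2\tilde D)$, all four quantities are within relative error $\eta$ of their means and $\|h\|^2\le m+\eta D\le(1-3\eta)D$. On this event, since $(1-\eta)^2/(1+\eta)>1-3\eta$,

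$$\langle M^{1/2}w,\xi\rangle\ge\|h\|\,\|M^{1/2}w\|,\qquad \langle w,f\rangle/\|w\|>\sqrt{(1-3\eta)R}.$$

The choice $v=w/\|w\|$ then makes the right-hand min-max exceed $\sqrt{(1-3\eta)R}$, whichever ball $a$ ranges over. Letting the ball grow gives

$$\Pr\big[\operatorname{dist}^2(f,S)<(1-3\eta)R\big]\le26/(\eta^2\tilde D),$$

which implies (c). ∎

### A.3 From one block to many

Let $M_s=KP_s$. A *$k$-compression* of $M_s$ is an operator $M'=\Pi M_s\Pi$, where $\Pi$ is an orthogonal projection whose kernel has dimension at most $k$. The eigenvalues of $M'$ interlace those of $M_s$:

$$\mu_{i+k}\le\mu_i'\le\mu_i. \tag{6}$$

**Lemma A.3.** *Under Assumption 1, let $0=\sigma_0<\dots<\sigma_L$ and $c_j=\sigma_{j+1}-\sigma_j$.*

*(a) If $Q_m(M_{\sigma_j})\preceq(I+c_jM_{\sigma_j})^{-1}$ for all $j<L$, then $\mathcal E_{L,m}(f)\le R_f(\sigma_L)$.*

*(b) Let $\vartheta\ge0$. If $Q_m(M')\succeq\vartheta(I+c_jM')^{-1}$ for all $j<L$ and all $k$-compressions $M'$ of $M_{\sigma_j}$, then $\mathcal E^{(k)}_{L,m}(f)\ge\vartheta^LR_f(\sigma_L)$.*

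*Proof.* We have

$$\mathcal T(P_s)=P_s^{1/2}Q_m(M_s)P_s^{1/2},\qquad P_s^{1/2}(I+cM_s)^{-1}P_s^{1/2}=P_{s+c}.$$

Part (a) follows from these identities, monotonicity of $\mathcal T$, and Theorem 2.1.

For (b), let $\Psi_s(U)=\min_{u\in U}\|f-u\|_{P_s}^2$. Fix $U$ of dimension at most $k$, and set $s=\sigma_j$ and $c=c_j$. Let $\Pi$ project onto $(P_s^{1/2}U)^\perp$. For a fresh block with range $S$, the quantity $\Psi_s(U+S)$ is the squared distance from $\Pi P_s^{1/2}f$ to the span of $m$ Gaussian vectors with covariance $\Pi M_s\Pi$. Using the hypothesis and the identity $\langle y,(I+cBB^\top)^{-1}y\rangle=\min_z(\|y-Bz\|^2+\|z\|^2/c)$, we obtain

$$\begin{aligned}\mathbb E\Psi_s(U+S)&\ge\vartheta\min_z\Big(\|\Pi(P_s^{1/2}f-M_s^{1/2}z)\|^2+\|z\|^2/c\Big)\\&=\vartheta\min_{u\in U}\min_z\Big(\|P_s^{1/2}(f-u)-M_s^{1/2}z\|^2+\|z\|^2/c\Big)=\vartheta\,\Psi_{s+c}(U).\end{aligned}$$

Since $U_\ell\subseteq U_{\ell-1}+S_\ell$ and $S_\ell$ is independent of $U_{\ell-1}$, this gives

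$$\mathbb E\Psi_{\sigma_j}(U_{L-j})\ge\vartheta\,\mathbb E\Psi_{\sigma_{j+1}}(U_{L-j-1}).$$

Chain these inequalities from $\Psi_0(U_L)=\operatorname{dist}^2(f,U_L)$ to $\Psi_{\sigma_L}(\{0\})=R_f(\sigma_L)$. ∎

### A.4 Rotation-invariant blocks

The spaces $\mathcal H_j$ are inequivalent irreducible representations of the orthogonal group. Hence every bounded self-adjoint operator that commutes with this group is a scalar on each $\mathcal H_j$. Under Assumption 2, let $\kappa_j$ be the scalar by which $K$ acts. The component of any feature in $\mathcal H_j$ then has squared norm exactly $N_j\kappa_j$.

**Lemma A.4.** *Under Assumption 2, $\mathcal T^L(I)$ acts on $\mathcal H_j$ by a scalar $p_j$, and*

$$\sum_{j:\,N_j>m}(N_j-m)\log(1/p_j)\le n .$$

*Proof.* If $P$ commutes with the group, so does $\mathbb E\Pi_{P^{1/2}S}$. Its scalars $\omega_j$ satisfy $\sum_jN_j\omega_j\le m$, and $\mathcal T$ multiplies the $j$th scalar of $P$ by $1-\omega_j$. For $N_j>m$ we have $\omega_j\le m/N_j$, so

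$$(N_j-m)\log\frac1{1-\omega_j}\le\frac{(N_j-m)\,\omega_j}{1-m/N_j}=N_j\omega_j .$$

Sum over $j$ and over the $L$ steps. ∎

## B Full Proofs

### B.1 Proof of Theorem 2.1 (Optimal Local Rule)

For a local rule, $r_{\ell-1}$ is independent of $G_\ell$. By (2), for every deterministic $P\succeq0$,

$$\mathbb E\|r_\ell\|_P^2\ge\mathbb E\|r_{\ell-1}\|^2_{\mathcal T(P)}, \tag{7}$$

with equality when $a_\ell$ minimizes $\|r_\ell\|_P^2$. Apply this with $P=\mathcal T^{L-\ell}(I)$ for $\ell=L,\dots,1$. ∎

### B.2 Proof of Theorem 2.2 (Log-Determinant Law)

Write $\mu_i(s)=\lambda_i/(1+s\lambda_i)$ and $\hat t(s)=t(s)+2\mu_1(s)$. Let $\mathcal T_1$ be the map (2) for a block with one column.

**Step 1: one neuron.** Let $\tilde g=P_s^{1/2}g$. We claim that

$$\mathbb E\big[\tilde g\tilde g^\top/\|\tilde g\|^2\big]\succeq M_s/\hat t(s).$$

Under Assumption 2 this holds because $\|\tilde g\|^2=t(s)$ is constant. Under Assumption 1 the left side is diagonal, with entries $\mu_i\mathbb E[z_i^2/Y]$, where $Y=\sum_j\mu_jz_j^2$ and the $z_j$ are i.i.d. standard normal. By Cauchy–Schwarz,

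$$\mathbb E[z_i^2/Y]\ge1/\mathbb E[z_i^2Y]=1/(t+2\mu_i),$$

which proves the claim. Since $1-y\le1/(1+y)$, we get $\mathcal T_1(P_{s_j})\preceq P_{s_{j+1}}$.

**Step 2: the whole network.** Minimizing over $m$ coefficients jointly is at least as good as choosing them one at a time. Hence $\mathcal T(P_{s_j})\preceq\mathcal T_1^m(P_{s_j})\preceq P_{s_{j+m}}$. By the equality case of (7), the resolvent rule has error at most $R_f(s_n)$.

**Step 3: growth of the schedule.** Put $\hat\Lambda(s)=\Lambda(s)+3\log(1+s\lambda_1)$ and $y_i=\mu_i(s_j)/\hat t(s_j)$. Then $\sum_iy_i+2y_1=1$. Using $\log(1+y_i)\ge y_i(1-y_1/2)$ and $\log(1+y_1)\ge y_1/2$,

$$\hat\Lambda(s_{j+1})-\hat\Lambda(s_j)=\sum_i\log(1+y_i)+3\log(1+y_1)\ge\Big(1-\frac{y_1}2\Big)+\frac{y_1}2=1.$$

Thus $\hat\Lambda(s_n)\ge n\ge\hat\Lambda(s)$, so $s_n\ge s$. This proves (a).

**Step 4: the lower bound.** Let $\check\Lambda(\sigma)=\sum_{i>m+k+3}\log(1+\sigma\lambda_i)$. The hypothesis of (b) implies that this function is strictly increasing. Define $\sigma_0=0$ and $\sigma_{j+1}=\sigma_j+m/\check\Lambda'(\sigma_j)$.

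By (6) and Lemma A.2(a), the hypothesis of Lemma A.3(b) holds with $\vartheta=1$. By concavity, $\check\Lambda(\sigma_L)\le mL\le\check\Lambda(s)$, so $\sigma_L\le s$. Therefore $\mathcal E^{(k)}_{L,m}(f)\ge R_f(\sigma_L)\ge R_f(s)$. ∎

### B.3 Proof of Theorem 3.1 (Exact Price of Locality)

**Step 1: the sequence $\pi_L$.** The left side of the recursion in (5) increases from $0$ to $\infty$ as $\nu_{j+1}$ increases from $\nu_j$, so the sequence is well defined. Put $\rho_j=\nu_{j-1}/\nu_j$. Then

$$\nu_j=\frac1{1-\rho_j^\alpha},\qquad \nu_j-\nu_{j-1}=\frac{1-\rho_j}{1-\rho_j^\alpha}.$$

By strict convexity of $\rho^\alpha$, the last ratio decreases strictly from $1$ to $1/\alpha$ as $\rho_j$ goes from $0$ to $1$. Hence $\nu_j\uparrow\infty$, so $\rho_j\uparrow1$, and the increments decrease strictly to $1/\alpha$. Their running average $1/\pi_L$ does the same.

**Step 2: reduction to two cases.** Comparison with an integral gives $D(\sigma)\sim C\sigma^{1/\alpha}$ for some $C>0$. Consequently

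$$\Lambda(\sigma)=\int_0^\sigma D(y)\,\frac{dy}y\sim\alpha D(\sigma),$$

and $s\asymp n^\alpha$. By passing to subsequences, we may assume that $L\to\infty$ or that $L$ is constant.

**Step 3: $L\to\infty$.** Here $\Lambda(s)\sim n$ and $q=m+k+3=o(n)$. Fix $\theta>1$. For a constant $C'$,

$$\sum_{i\le q}\log(1+\theta s\lambda_i)\le n\int_0^{q/n}\log(1+C'y^{-\alpha})\,dy=o(n).$$

For large $n$, Theorem 2.2(a) therefore applies at $s/\theta$, and Theorem 2.2(b) applies at $\theta s$. By (3),

$$R_f(s)/\theta\le\mathcal E^{(k)}_{L,m}(f)\le\mathcal E_{L,m}(f)\le\theta R_f(s)\qquad\text{for all }f.$$

Let $\theta\downarrow1$.

**Step 4: constant $L$.** Here $D(s)=m\nu_L$ and $k=o(m)$. Fix $\theta>0$, and put $\sigma_j=\theta s(\nu_j/\nu_L)^\alpha$ and $c_j=\sigma_{j+1}-\sigma_j$. By (5),

$$D_{M_{\sigma_j}}(c_j)=\sum_i\frac{c_j\lambda_i}{1+\sigma_{j+1}\lambda_i}=\Big(1-\frac{\sigma_j}{\sigma_{j+1}}\Big)D(\sigma_{j+1})\sim\theta^{1/\alpha}m.$$

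If $\theta<1$, Lemma A.2(b) applies for large $m$, because $\log(1+c_j\operatorname{tr}K)=O(\log m)$. Lemma A.3(a) then gives $\mathcal E_{L,m}(f)\le R_f(\theta s)$.

If $\theta>1$, let $M'$ be any $k$-compression of $M_{\sigma_j}$. By (6), $D_{M'}(c_j)\ge D_{M_{\sigma_j}}(c_j)-k$. Also $c_j\mu_i'\asymp1$ for $m\le i\le2m$, so $\tilde D_{M'}(c_j)=\Omega(m)$ uniformly in $M'$. Lemma A.2(c) with $\eta=m^{-1/4}$ and Lemma A.3(b) give $\mathcal E^{(k)}_{L,m}(f)\ge(1-o(1))R_f(\theta s)$.

Let $\theta\to1$ from both sides and use (3). This proves the first two equivalences. The third is the case $L=1$ with $\lfloor n/\pi_L\rfloor$ parameters, combined with (3). ∎

### B.4 Proof of Theorem 3.2 (Exact Price on the Sphere)

We use the following facts from [22, 23].

1. The dimensions $N_j$ are nondecreasing in $j$. For fixed $j$, $N_j\asymp d^j$ and $N_j\kappa_j\to b_j^2$. Also $\operatorname{tr}K\to\sum_jb_j^2$.
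2. The Gram matrix of the $\mathcal H_j$-components of $n$ features is $A_j=N_j\kappa_j\Gamma_j$, where the Gegenbauer matrix $\Gamma_j$ has unit diagonal. For $u\ne v$, $\mathbb E[(\Gamma_j)_{uv}(\Gamma_{j'})_{uv}]=\mathbf 1_{j=j'}/N_j$.
3. If $n/N_J\to\psi$, the empirical spectral distribution of $\Gamma_J$ converges almost surely to the Marchenko–Pastur law with ratio $\psi$ [23, Theorem 2].

**Step 1: local rules.** Fix $y>0$ and consider $s=y/\kappa_J\asymp d^J$. The degrees below $J$ contribute $O(d^{J-1}\log d)$ to $\Lambda(s)$. For all $j>J$ we have $s\kappa_j\le s\operatorname{tr}K/N_{J+1}=O(1/d)$, so these degrees contribute $(\gamma y+o(1))N_J$. Thus

$$\big(\Lambda(s)+3\log(1+s\lambda_1)\big)/N_J\to\log(1+y)+\gamma y.$$

Now let $s$ solve $\Lambda(s)+3\log(1+s\lambda_1)=n$. By monotonicity, $s\kappa_J$ converges to the root $y$ of $\log(1+y)+\gamma y=\psi$.

By Theorem 2.2(a), the resolvent rule has error at most $1/(1+s\kappa_j)$ on unit targets in $\mathcal H_j$. Hence $\Delta_j=\log(1/p_j)-\log(1+s\kappa_j)\ge0$. Subtracting $\sum_j(N_j-m)_+\log(1+s\kappa_j)$ from both sides of Lemma A.4 gives

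$$\sum_{j:\,N_j>m}(N_j-m)\Delta_j\le(m+3)\sum_j\log(1+s\kappa_j)=O(d\log d).$$

The last estimate uses $\sum_{j>J}s\kappa_j\le s\operatorname{tr}K/N_{J+1}$. Since $J\ge2$, we get $\Delta_J\to0$. Therefore $p_J\to e=1/(1+y)$, which is the stated equation.

**Step 2: BP.** Let $S$ be the span of all $n$ features, and let $A=\sum_jA_j$ be their Gram matrix. By rotation invariance, the BP error $e_d$ on a unit target in $\mathcal H_J$ satisfies

$$N_J(1-e_d)=\mathbb E\operatorname{tr}(\Pi_S\Pi_{\mathcal H_J})=\mathbb E\operatorname{tr}(A_JA^+).$$

Let $\tau=\sum_{j>J}N_j\kappa_j$, which tends to $\gamma b_J^2>0$. The matrix $\sum_{j<J}A_j$ has rank $o(n)$. The off-diagonal part of $\sum_{j>J}A_j$ has mean squared Frobenius norm at most $n^2\tau^2/N_{J+1}=O(n/d)$. So, with probability tending to one,

$$A=A_J+\tau I+E_1+E_2,\qquad \|E_1\|_{\rm op}=o(1),\quad \operatorname{rank}E_2=o(n),$$

with $E_1$ and $E_2$ symmetric.

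For every $\epsilon>0$, the matrices $A_J^{1/2}(A+\epsilon I)^{-1}A_J^{1/2}$ and $A_J^{1/2}(A-E_2+\epsilon I)^{-1}A_J^{1/2}$ have spectra in $[0,1]$. Their difference has rank $o(n)$, so their traces differ by $o(n)$. Letting $\epsilon\to0$ and using fact 3 with bounded convergence,

$$1-e_d\to\psi\int\frac z{z+\gamma}\,d\mathrm{MP}_\psi(z)=\psi-\gamma y,\qquad y:=\psi\int\frac{d\mathrm{MP}_\psi(z)}{z+\gamma}.$$

The Marchenko–Pastur equation reads $\psi=\gamma y+y/(1+y)$. Hence $e_d\to e=1/(1+y)$, and $e$ solves the stated equation. ∎

### B.5 Proof of Theorem 3.3 (Scaling Exponents)

For ReLU in fixed dimension, $\kappa_j\asymp j^{-(d+2)}$ for even $j\ge2$, and $\kappa_j=0$ for odd $j\ge3$ [24, Appendix D]. Since $N_j\asymp j^{d-2}$, we have $\lambda_i\asymp i^{-\alpha}$ in both settings.

**Step 1: BP and the resolvent rule.** For $s\ge1$ we have $\Lambda(s)=O(s^{1/\alpha})$ and $R_f(s)=O(s^{-\beta/\alpha})$. By Theorem 2.2(a), the resolvent rule has error $O(n^{-\beta})$, and BP does at least as well.

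Conversely, the BP error is $\sum_iq_if_i^2$ with $q_i\in[0,1]$ and $\sum_i(1-q_i)\le n$. Thus $\sum_{i\le2n}q_i\ge n$, and the error is $\Omega(n^{-\beta})$.

**Step 2: one greedy block.** Let $Q=I-\mathbb E\Pi_{S_1}$, for which each $e_i$ is an eigenvector. We claim that $Q\succeq I-cK$ for some $c\asymp m^\alpha$. Under Assumption 1 this follows from Lemma A.2(a).

Under Assumption 2, let $\omega=\lambda_{\min}(G_1^\top G_1)$, so that $\Pi_{S_1}\preceq G_1G_1^\top/\omega$. By rotation invariance, $\omega$ is independent of each single row of $W=W^{(1)}$. Hence $\mathbb E\Pi_{S_1}\preceq m\,\mathbb E[1/\omega]\,K$.

The linear component of ReLU gives $G_1^\top G_1\succeq WW^\top/4$, so $1/\omega\le4\operatorname{tr}(WW^\top)^{-1}$. This is constant for $m=1$. For $m\ge2$, each diagonal entry of $(WW^\top)^{-1}$ is the reciprocal of a $\mathrm{Beta}(\frac{d-m+1}2,\frac{m-1}2)$ variable, which has finite mean when $m\le d-2$. Since $d$ is fixed, the claim follows.

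**Step 3: many greedy blocks.** The greedy residuals satisfy $r_\ell=(I-\Pi_{S_\ell})r_{\ell-1}$, so $\mathbb Er_L=Q^Lf$. If $c\lambda_i\le1/(4L)$, then $Q_{ii}^{2L}\ge1/2$. This condition holds for all $i\ge CmL^{1/\alpha}$, with $C$ a constant. Therefore

$$\mathbb E\|r_L\|^2\ge\|Q^Lf\|^2\ge\frac12\sum_{i\ge CmL^{1/\alpha}}f_i^2=\Omega\big((mL^{1/\alpha})^{-\beta}\big).\qquad∎$$

### B.6 Proof of Theorem 3.4 (Worst-Case Price)

For (a), let BP have $L$ blocks and put $T=6mL^2/\varepsilon$. We construct one quadratic form that bounds the local cost from above and the BP cost from below.

**Step 1: a fixed point.** For positive operators $X$ with bounded inverse, define

$$\Phi(X)=\mathbb E\big[G(\delta I+G^\top X^{-1}G)^{-1}G^\top\big].$$

This map is monotone, satisfies $\Phi(X)\preceq I/\delta$, and obeys $\Phi(\theta X)\succeq\theta\Phi(X)$ for $0<\theta\le1$. The iteration $Y\mapsto I+T\Phi(Y)$, started from $I$, is increasing and bounded. It converges strongly, as do its inverses. By dominated convergence the limit satisfies

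$$Y=I+T\Phi(Y),\qquad I\preceq Y\preceq I/\eta,\qquad \eta=\delta/(\delta+T).$$

**Step 2: the local rule.** Solving a ridge regression gives

$$\mathbb E\min_a\big(\|r-Ga\|_{X^{-1}}^2+\delta\|a\|^2\big)=\big\langle r,(X^{-1}-X^{-1}\Phi(X)X^{-1})r\big\rangle\le\|r\|^2_{(X+\Phi(X))^{-1}}. \tag{8}$$

Define

$$\theta_0=0,\qquad\theta_{j+1}=\min\{1,\ \theta_j+\max(\theta_j,\eta)/T\},\qquad X_j=I+\theta_j(Y-I).$$

Then $X_j\succeq\max(\theta_j,\eta)Y$, so $\Phi(X_j)\succeq\max(\theta_j,\eta)(Y-I)/T$. Hence $X_j+\Phi(X_j)\succeq X_{j+1}$.

The sequence $\theta_j$ reaches $\eta$ within $\lceil T\rceil$ steps, and then grows by the factor $1+1/T$ until it equals $1$. So $X_{L'}=Y$ for

$$L'=\lceil T\rceil+\lceil(T+1)\log(1/\eta)\rceil .$$

In a network with $L'$ blocks, let block $\ell$ minimize $\|r_\ell\|^2_{X_{L'-\ell}^{-1}}+\delta\|a_\ell\|^2$. Telescoping (8) bounds the cost by $\langle f,Y^{-1}f\rangle$. The number of parameters $mL'$ has the stated order.

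**Step 3: BP is no better.** Since $Y\succeq I$, the BP objective is at least

$$\Big\|Y^{-1/2}\Big(f-\sum_\ell G_\ell a_\ell\Big)\Big\|^2+\delta\sum_\ell\|a_\ell\|^2 .$$

The minimum of this expression is the squared distance in $\mathcal H\oplus\mathbb R^n$ from $\tilde f=(Y^{-1/2}f,0)$ to the range of $V=[V_1,\dots,V_L]$, where

$$V_\ell=\begin{pmatrix}Y^{-1/2}G_\ell\\ \sqrt\delta\,E_\ell\end{pmatrix}(\delta I+G_\ell^\top Y^{-1}G_\ell)^{-1/2}$$

and $E_\ell$ embeds $\mathbb R^m$ as the $\ell$th coordinate block. Each $V_\ell$ is an isometry. Its $\mathcal H$-component $B_\ell$ satisfies $\|B_\ell\|_F^2\le m$ and

$$\mathbb EB_\ell B_\ell^\top=Y^{-1/2}\Phi(Y)Y^{-1/2}\preceq I/T .$$

The off-diagonal blocks of $V^\top V$ are $B_\ell^\top B_{\ell'}$. By independence, $\mathbb E\|V^\top V-I\|_F^2\le mL^2/T=\varepsilon/6$. Hence $V^\top V\succeq I/2$ except with probability at most $2\varepsilon/3$.

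When $V^\top V\succeq I/2$, the squared projection of $\tilde f$ on the range of $V$ is at most $2\|V^\top\tilde f\|^2$. The mean of this bound is at most $2L\|\tilde f\|^2/T\le\varepsilon\|\tilde f\|^2/3$. The BP cost is therefore at least $(1-\varepsilon)\langle f,Y^{-1}f\rangle$, which proves (a).

**Step 4: the hard instance.** Let $N=\lfloor\varepsilon n^2/10\rfloor\ge2$ and $\zeta=\delta^{1/4}$, and let $e_0,\dots,e_N$ be an orthonormal basis of $\mathcal H$. Take

$$f=e_0,\qquad g=(e_i+\zeta\xi e_0)/\sqrt2,$$

where $i\in\{1,\dots,N\}$ and $\xi\in\{\pm1\}$ are independent and uniform.

Two features with the same index and opposite signs represent $f$ exactly, at cost $\delta/\zeta^2=\sqrt\delta$. Each pair of features has this property with probability $1/(2N)$, and these events are pairwise independent. By Chebyshev's inequality, the probability that $n$ features contain no such pair is at most $4N/(n(n-1))\le\varepsilon/2$. The BP cost is thus at most $\varepsilon/2+\sqrt\delta\le\varepsilon$ for large $n$.

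For local rules, apply Theorem 2.1. The map $\mathcal T$ preserves operators of the form $\operatorname{diag}(p,p'I_N)$, and acts on them by

$$p\mapsto p-\frac{\zeta^2p^2}{p'+\zeta^2p}\ge p-\frac{\zeta^2}{p'},\qquad p'\mapsto p'-\frac{p'^2}{N(p'+\zeta^2p)}\ge\Big(1-\frac1N\Big)p'.$$

Start from $p=p'=1$. After $n'$ steps, the optimal local error is

$$p\ge1-\zeta^2\sum_{j<n'}(1-1/N)^{-j}\ge1-\zeta^2Ne^{2n'/N}.$$

If $n'\le(N/16)\log(1/\delta)$, the subtracted term is at most $\delta^{1/2}\cdot\varepsilon\delta^{-1/4}\cdot\delta^{-1/8}\le\varepsilon$. This proves (b). ∎
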